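# On Policy Iteration as a Secant Method: A Short Proof of Madani's Polynomial Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration can take exponential time on Markov decision processes (MDPs). Madani proved that it is polynomial when every cycle passes through one state, by comparing it with Newton's method and invoking Radzik's analysis of that method.

This paper gives a simpler proof. Projected from a suitable point, the iterates of policy iteration advance at least as fast as value iteration on an acyclic graph. On $n$ states, $n$ iterations therefore achieve one step of the secant method, and the inequality of arithmetic and geometric means gives the rate of convergence. We obtain a bound of $O(n^2\log W)$ iterations, assuming that every policy is eventually absorbed (as under discounting) and that the data of each action are written over a common denominator using integers of magnitude at most $W$. The same argument gives Madani's bounds for freezing policy iteration on MDP(2) and on discounted deterministic MDPs.

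**Keywords:** Markov decision processes, policy iteration, secant method, computational complexity

## 1 Introduction

A Markov decision process models an agent that collects rewards while steering a system through finitely many states. The best known way to find an optimal policy is policy iteration (PI) [How60], which evaluates the current policy and lets every state switch to its best action. PI is strongly polynomial for a fixed discount factor [Ye11]. In general it can take exponentially many iterations [Fea10], even on deterministic MDPs [ZY26].

Madani [Mad02] found a structural condition that rules this out. An MDP is an *adag* (almost a directed acyclic graph) if all its cycles pass through one bottleneck state $b$. His main theorem, Theorem 4.3 of [Mad02], says that PI solves an adag with $n$ states in $O(n^2\log nW)$ iterations, where $W$ bounds the numbers in the input. Section 2 gives the assumptions on absorption, number format and cost under which we prove it.

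The argument in [Mad02], whose proofs are omitted there, cuts the graph open at $b$ and studies a convex *gain function* of the value of $b$. It selects a policy tangent to this function. An induction over the vertices shows that PI catches up with that policy while the value of $b$ keeps moving. This ties PI to Newton's method, whose steps are counted using an inequality of Radzik [Rad92] and size estimates for gains and slopes.

We keep the cut and the gain function, and replace the tangent by a chord. Convexity then reduces the catching up to a textbook fact: value iteration solves an acyclic problem in $n$ steps. There is no tangent policy to select or track, and no ties between such policies to resolve. Counting the steps takes only the inequality $a+c\ge2\sqrt{ac}$, and no lower bound on the size of a nonzero gain is needed.

The view of PI as Newton's method, and its comparison with value iteration, are classical [PB79; Ber95]. Our potential function is the secant counterpart of the product of gain and slope in Radzik's analysis; see also [MSS92]. What we believe to be new is the projection in Lemma 3.1, and we know of no other later proof of the adag theorem. Dadush, Koh, Natura and Végh [DKNV20] combine Madani's freezing idea with an accelerated Newton method and obtain a strongly polynomial bound for MDP(2). Auger, Coucheney and Strozecki [ACS14] solve stochastic games with a feedback vertex set of bounded size. Those two results concern other algorithms.

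Section 2 fixes the model. Sections 3 and 4.1 contain the whole proof of the main theorem. Sections 4.2 and 4.3 derive the other two theorems of [Mad02] from the same lemmas.

## 2 Preliminaries

An MDP has $n$ vertices and $m\ge n$ edges, or actions. Each vertex $u$ has a nonempty set $E_u$ of edges. An edge $e\in E_u$ pays a reward $r_e$ and leads to vertex $w$ with probability $p(e,w)$. The remaining probability leads to an absorbing state with no reward. A policy $\pi$ picks one edge at each vertex, and its value $v_\pi(u)$ is the expected total reward from $u$. Like [Mad02], we consider well-behaved problems: *every policy is absorbed with probability one*. Discounted MDPs are a special case.

Inequalities between vectors are componentwise. Define

$$(Tv)(u)=\max_{e\in E_u}\Big(r_e+\sum_w p(e,w)\,v(w)\Big),$$

and let $T_\pi$ be the same map with $e=\pi(u)$. Both maps are monotone. We use two standard facts [Ber95].

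- The vector $v_\pi$ is the unique fixed point of $T_\pi$, and $T_\pi^k v\to v_\pi$ for every $v$.
- Some policy $\pi^*$ maximizes all values at once, and its value $v^*$ is the unique fixed point of $T$.

### 2.1 Policy Iteration

PI starts from any policy $\pi_0$. Given $v_t=v_{\pi_t}$, it chooses $\pi_{t+1}$ with $T_{\pi_{t+1}}v_t=Tv_t$. A vertex keeps its edge if that edge is among the best, and other ties are broken arbitrarily. The algorithm stops when the policy is optimal, and we extend the sequence by repeating that policy.

Since $v_t=T_{\pi_t}v_t\le Tv_t=T_{\pi_{t+1}}v_t$, iterating $T_{\pi_{t+1}}$ gives

$$v_t\le Tv_t\le v_{t+1}.$$

### 2.2 MDP(3), MDP(2) and Input Size

In an MDP(3), each edge has at most two end vertices besides the absorbing state. In an MDP(2), each edge $e$ has one, reached with probability $\mu_e\le1$.

The reward and probabilities of each edge are given as integers over one denominator, which may differ from edge to edge. The number $W\ge2$ bounds the magnitude of all these integers, denominators included.[^1]

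Running times count arithmetic operations. Following [Mad02], we charge $O(m)$ for an improvement step. This is the true cost for MDP(3) and MDP(2). With unbounded branching, it means that the look-ahead along one edge has unit cost, or that $m$ counts branches.

[^1]: The format is left implicit in [Mad02], where nonzero gains are bounded below by $W^{-3n}$. For MDP(3) and MDP(2), arbitrary fractions can be put in our format at the cost of cubing $W$, which affects no asymptotic bound. With unbounded branching and unrelated denominators within an edge, $W$ must be measured after the conversion, which can multiply $\log W$ by $n+1$.

## 3 Policy Iteration as a Secant Method

Fix a vertex $b$, and write $x_t=v_t(b)$ and $x^*=v^*(b)$. Thus $x_0\le x_1\le\dots\le x^*$.

For a real number $x$, the *cut problem* is the MDP in which a transition into $b$ pays an extra $x$ and ends the process. Its operators $U_x$ and $U_x^\pi$ overwrite coordinate $b$ of their argument with $x$ and then apply $T$ and $T_\pi$ respectively. Let $f_\pi(x)$ be the value vector of $\pi$ in the cut problem, and let $F(x)=\max_\pi f_\pi(x)$. These are the fixed points of $U_x^\pi$ and $U_x$. Each $f_\pi$ is affine and nondecreasing in $x$, so $F$ is nondecreasing. Also $f_\pi(v_\pi(b))=v_\pi$, because $v_\pi$ is a fixed point of $U^\pi_{v_\pi(b)}$.

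The *gain function* is $g(x)=F(x)(b)-x$. Let $q>0$ be the probability that $\pi^*$, started at $b$, is absorbed before it returns to $b$. The function $f_{\pi^*}(x)(b)$ has slope $1-q$ and fixes $x^*$, so

$$g(x)\ge q\,(x^*-x). \tag{1}$$

We assume in this section that $n$ steps of value iteration solve the current cut problem:

$$U_{x_t}^{\,n}\,v_t\ \ge\ F(x_t)\qquad\text{for all }t. \tag{A}$$

For an adag this is immediate (Section 4.1), and it is the only way the graph structure enters the iteration count.

**Lemma 3.1** *Assume (A). Let $z<x_t$, and define $\lambda\in[0,1)$ by $x_t=\lambda z+(1-\lambda)x_{t+n}$. Then*

$$F(x_t)\le\lambda F(z)+(1-\lambda)\,v_{t+n}. \tag{2}$$

*Proof.* For $s\ge t$, let $\ell_s$ be the chord from $(z,F(z))$ to $(x_s,v_s)$, that is, the affine vector function with $\ell_s(z)=F(z)$ and $\ell_s(x_s)=v_s$. We show that the projections $\ell_s(x_t)$ advance at least as fast as value iteration.

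Let $\pi=\pi_{s+1}$. Since $v_s\le Tv_s=U^\pi_{x_s}v_s$, iterating $U^\pi_{x_s}$ gives $Tv_s\le f_\pi(x_s)$. The affine function $f_\pi$ is at most $\ell_{s+1}$ at $z$ and equals it at $x_{s+1}$. As $x_s$ lies between these points,

$$Tv_s\le f_\pi(x_s)\le\ell_{s+1}(x_s).$$

Each coordinate of $x\mapsto U_x\ell_s(x)$ is a maximum of affine functions, hence convex. At $z$ this map equals $F(z)=\ell_{s+1}(z)$. At $x_s$ it equals $Tv_s\le\ell_{s+1}(x_s)$. As $x_t$ lies between these points,

$$U_{x_t}\ell_s(x_t)\le\ell_{s+1}(x_t).$$

Applying this $n$ times, starting from $\ell_t(x_t)=v_t$, gives $\ell_{t+n}(x_t)\ge U^n_{x_t}v_t\ge F(x_t)$. This is (2). ∎

Since $F(z)\le F(x_t)$ and $\lambda<1$, inequality (2) implies

$$F(x_t)\le v_{t+n}. \tag{3}$$

Subtracting $x_t=\lambda z+(1-\lambda)x_{t+n}$ from coordinate $b$ of (2) gives

$$g(x_t)\le\frac{x_{t+n}-x_t}{x_{t+n}-z}\;g(z). \tag{4}$$

In words, $x_{t+n}$ has reached the zero of the secant of $g$ through $z$ and $x_t$. This forces geometric convergence.

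**Lemma 3.2** *Assume (A). For every $k\ge0$,*

$$x^*-x_{kn}\le 4^{-k}q^{-2}\,(x^*-x_0).$$

*Proof.* Put $y_j=x_{jn}$, $g_j=g(y_j)$ and $d_j=y_{j+1}-y_j$. We may suppose that $y_k<x^*$. For $j\le k$, inequalities (1) and (3) give

$$0<q\,(x^*-y_j)\le g_j\le d_j\le x^*-y_j. \tag{5}$$

For $1\le j\le k$, inequality (4) with $t=jn$ and $z=y_{j-1}$ gives

$$g_j\le\frac{d_j}{d_{j-1}+d_j}\,g_{j-1}\le\frac12\sqrt{\frac{d_j}{d_{j-1}}}\;g_{j-1}.$$

So $g_j^2/d_j$ falls by a factor of at least four at each step. Using (5) at both ends,

$$q^2(x^*-y_k)\le\frac{g_k^2}{d_k}\le4^{-k}\,\frac{g_0^2}{d_0}\le4^{-k}(x^*-x_0).\qquad∎$$

## 4 Polynomial Policy Improvement

### 4.1 Almost Acyclic MDP Graphs

The usual estimate for the size of policy values turns convergence into termination.

**Lemma 4.1** *Assume (A), and let $k=\lceil3n\log_2(3W)\rceil$. Then $\pi_{(k+1)n}$ is optimal.*

*Proof.* Let $H=(3W)^n$. Clear the denominator in each row of the system $v=T_\pi v$. This gives an integer system in which the absolute values in each row, right side included, sum to at most $3W$. A determinant is bounded in magnitude by the product of its absolute row sums. By Cramer's rule, $v_\pi(b)$ is thus a ratio of integers of magnitude at most $H$. Hence $x^*-x_0\le2H$, and $x^*-x_t$ is either zero or at least $H^{-2}$.

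Under $\pi^*$, a shortest possible route from $b$ to absorption does not revisit $b$. It has at most $n$ transitions, each of probability at least $1/W$. So $q\ge1/H$.

Since $4^k\ge H^6$, Lemma 3.2 gives $x^*-x_{kn}\le2H^{-3}<H^{-2}$, and therefore $x_{kn}=x^*$. By (3),

$$v_{(k+1)n}\ge F(x^*)\ge f_{\pi^*}(x^*)=v^*.\qquad∎$$

In an adag, the vertices can be numbered $1,\dots,n$, with $b=n$, so that an edge of vertex $i$ leads only to vertices below $i$, to $b$, or to the absorbing state.

**Theorem 4.2** ([Mad02, Theorem 4.3]) *In the model of Section 2, PI solves an adag in $O(n^2\log W)$ iterations from any initial policy. It takes time $O(mn^2\log W)$ on MDP(3) adags and $O((m+n^2)n^2\log W)$ on general adags.*

*Proof.* Coordinate $i$ of $U_xv$ depends only on the coordinates of $v$ below $i$. So $U_x^nv$ does not depend on $v$, and it equals $U_x^nF(x)=F(x)$. Thus (A) holds, and Lemma 4.1 bounds the number of iterations.

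To evaluate a policy $\pi$, compute the two coefficients of each coordinate of $f_\pi$ in increasing order, solve $f_\pi(x)(b)=x$, and substitute. This takes $O(n)$ operations for MDP(3) and $O(n^2)$ in general. The improvement step adds $O(m)$. ∎

### 4.2 MDP(2)

Madani's *freezing policy iteration* first restricts every vertex to a single edge. Each of its $n$ phases restores the edges of one more vertex $b$ and runs PI to optimality, starting from the last policy of the previous phase.

Its *shortest path variant* replaces the improvement step. It takes $\pi_{t+1}$ to be an optimal policy of the cut problem at $x_t$. The phase ends when $x_{t+1}=x_t$. At that point $v_{t+1}=F(x_t)$ is a fixed point of $T$, so $\pi_{t+1}$ is optimal for the phase.

**Theorem 4.3** ([Mad02, Theorem 4.4]) *In the model of Section 2, freezing policy iteration solves an MDP(2) in time $O(mn^3\log W)$, and its shortest path variant does so in time $O(mn^2\log m\log W)$.*

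*Proof.* Fix a phase, and apply the notation of Section 3 to the edges available in it. The initial value $v_0$ is optimal among the policies that use the frozen edge at $b$. A policy of an MDP(2) is evaluated in $O(n)$ operations by solving each of its cycles and propagating backwards.

*Plain freezing.* We check (A). Let $\sigma$ be optimal for the cut problem at $y=x_t$. Let $D$ be the set of vertices $u\ne b$ whose path under $\sigma$ never meets $b$. The value of $\sigma$ at such a vertex was attainable with $b$ frozen, so $F(y)\le v_0\le v_t$ on $D$. After $n$ steps, every path of $\sigma$ has either entered $b$ or stands in $D$. Hence $(U_y^\sigma)^nv$ depends only on the coordinates of $v$ in $D$, and

$$U_y^nv_t\ge(U_y^\sigma)^nv_t\ge(U_y^\sigma)^nF(y)=F(y).$$

By Lemma 4.1, the phase has $O(n^2\log W)$ iterations, each of cost $O(m)$.

*The variant.* Let $\pi=\pi_{t+1}$. Then $f_\pi(x_t)=F(x_t)\ge f_{\pi_t}(x_t)=v_t$. Since $f_\pi(x)(b)$ has slope below one and fixes $x_{t+1}$, it follows that $x_{t+1}\ge x_t$. If $z<x_t$ and $x_t=\lambda z+(1-\lambda)x_{t+1}$, then

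$$F(x_t)=\lambda f_\pi(z)+(1-\lambda)v_{t+1}\le\lambda F(z)+(1-\lambda)v_{t+1}.$$

This is (2) with one iteration in place of $n$. Lemmas 3.2 and 4.1 use the algorithm only through (2) and the monotonicity of $x_t$. So the phase has $O(n\log W)$ iterations.

It remains to solve a cut problem at $x\ge x_0$ in time $O(m\log m)$. An edge $e$ from $u\ne b$ to $w$ has slack $c_e=v_0(u)-r_e-\mu_ev_0(w)\ge0$, and the edges of $\pi_0$ have slack zero. Away from $b$, the vector $F(x)-v_0$ is the unique solution of

$$\delta(u)=\max_{e=(u,w)}\big(\mu_e\delta(w)-c_e\big)\quad(u\ne b),\qquad\delta(b)=x-x_0.$$

Run Dijkstra's algorithm backwards from $b$. Every other vertex starts with label zero and its edge in $\pi_0$, and the largest label is settled first. Labels are nonnegative, so $\mu_e\delta(w)-c_e\le\delta(w)$, and vertices are settled in nonincreasing order. At the end, $\delta(u)\ge\mu_e\delta(w)-c_e$ therefore holds for every edge with $u\ne b$. Equality holds for the recorded edges, including those kept from $\pi_0$, where the right side is nonnegative. Thus the labels solve the system, and one maximization at $b$ completes the policy.

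Summing over the $n$ phases gives both bounds. ∎

### 4.3 Deterministic MDPs

A discounted deterministic MDP is an MDP(2) in which every $\mu_e$ equals the discount factor $\beta<1$, except that an edge may lead directly to absorption. Here $W$ drops out of the bounds.

**Theorem 4.4** ([Mad02, Theorem 4.5]) *PI solves a discounted deterministic adag in time $O(mn^2)$. Freezing policy iteration solves any discounted deterministic MDP in time $O(mn^3)$, and its shortest path variant does so in time $O(mn^2\log m)$.*

*Proof.* As Madani observes, $f_\pi(x)(b)$ has one of the slopes $0,\beta,\dots,\beta^n$. So $g$ has at most $n+1$ linear pieces.

Use the notation of Lemma 3.2, and suppose that $y_{j-1},y_j,y_{j+1}$ are below $x^*$ and lie in one piece. Put $\lambda=d_j/(d_{j-1}+d_j)$. Linearity and (5) give

$$g_j=\lambda g_{j-1}+(1-\lambda)g_{j+1}>\lambda g_{j-1},$$

contradicting (4). So at most $2(n+1)$ of the $y_j$ are below $x^*$. Once $x^*$ is reached, (3) gives an optimal policy within $n$ more iterations.

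An adag, or one phase of freezing, therefore takes $O(n^2)$ iterations. The same argument with one iteration in place of $n$ bounds a phase of the variant by $O(n)$ iterations. The costs per iteration are as above. ∎

## 5 Summary and Discussion

The difficulty in analyzing PI on an adag is that the value of the bottleneck moves while the other vertices are adjusting to it. Projection from the point $(z,F(z))$ holds that value still, and what remains dominates value iteration on an acyclic graph. The rest of the proof is the estimate $d_{j-1}+d_j\ge2\sqrt{d_{j-1}d_j}$ and Cramer's rule.

Lemma 3.2 holds for arbitrary real data and involves the escape probability of the optimal policy alone. The number format matters only in passing from convergence to termination. We have not treated the extensions to average rewards and to linear feasibility that are sketched in [Mad02]. Some restriction such as (A) is unavoidable, since plain PI is exponential already on deterministic MDPs [ZY26]. Our argument uses that the value of the bottleneck moves along a line, and it does not settle Madani's question about two or more bottlenecks.
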